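# How Much Redundancy Does Probabilistic Scheduling Need in Erasure-coded Storage?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic scheduling reads an erasure-coded file from a random set of storage nodes, chosen without looking at the queues. It is used to trade storage cost against latency by tuning the code length of each file. This paper bounds how much the added chunks can contribute. We consider $m$ heterogeneous first-come-first-served nodes, Poisson requests, independent service times with finite variance, and any number of files, each of at most $k$ chunks.

From any design, chunks can be deleted and requests reweighted so that only $O(mk\log^2(2k)/\epsilon^2)$ files keep any redundancy, while the exact mean latency changes by a factor within $1\pm\epsilon$. One such deletion works for all service time distributions under which the system is stable, however heavy the load. For this guarantee, fixed $k\ge2$, small $\epsilon$ and $m\ge\epsilon^{-4}$, the order $m/\epsilon^2$ is optimal. If the service times are known in advance, deletion must still leave $\Omega(m\epsilon^{-1/2}/\log^2(1/\epsilon))$ files with redundancy in some systems with $k=4$ and $m\ge\epsilon^{-1/2}$. As a consequence of the upper bound, with equal storage prices and fixed $k$, the latency-cost tradeoff of probabilistic scheduling shrinks to a point as the number of files per node grows.

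## I. Introduction

### A. Motivation

A file stored with an $(n,k)$ maximum distance separable (MDS) code can be read from any $k$ of its $n$ nodes. The $n-k$ redundant chunks protect against failures, and they also give the scheduler a choice. Xiang, Lan, Aggarwal and Chen [1] proposed to exercise this choice at random, with probabilities fixed in advance. They bounded the resulting mean latency, and minimized the bound plus a storage cost over code lengths, placements and probabilities. One of their reported solutions, for 1000 files on 12 nodes, stores 4250 redundant chunks.

This paper asks how many redundant chunks such a scheduler needs. For the objective optimized in [1], the answer is elementary. That objective sees the scheduler only through the request rate of each node, and any vector of rates can be kept with $m-1$ redundant chunks in total (Lemma 3).

The exact latency is not a function of these rates. Take four identical nodes with constant service times and two equally popular files with $(4,2)$ codes. If one file is always read from $\{1,2\}$ and the other from $\{3,4\}$, a request joins two identical queues. If both are read from uniformly random pairs, the node rates are the same, but a request waits for the longer of two different queues and is slower on average.

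Redundancy can therefore affect latency by shaping the dependence between queues. The benefit could conceivably grow with the number of files or as the load approaches capacity. We show that the redundancy needed to obtain it grows with neither.

### B. Related Work

**Probabilistic scheduling.** The mean latency bound of [1] was followed by further mean and tail bounds [2], [3], all computed from the marginal distributions of the queues. For identical nodes and uniformly random read sets, Wang et al. [4] proved that independent queues give an upper bound, which is asymptotically exact when $k=o(m^{1/4})$. These works do not determine how much redundancy the exact latency requires, and we know of no earlier result that does.

**Queue-aware and redundant requests.** Redundancy reduces latency when extra requests are issued and later cancelled [5], or when requests go to the least loaded nodes [6]. Rutten and Mukherjee [7] give conditions under which a sparse placement preserves the mean-field limit of queue-aware load balancing. Our results concern static randomized policies and involve no limit.

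**Rounding and sparsification.** Lemma 3 uses the forest argument familiar from Lenstra, Shmoys and Tardos [8]. Graphs have sparsifiers of linear size [9], and so do $\ell_1$ norms [10]. Brakensiek and Guruswami [11] sparsify weighted set systems down to their chain length, up to polylogarithmic factors, using random unions and VC dimension.

Our rounding lemma uses these two ideas from [11], together with iterated partial coloring as in [12] and a random linear objective as in [13]. It serves here as a tool, and we prove it because we need exact side constraints. Our first lower bound adapts the hyperplane rounding argument of Carlson, Kolla, Srivastava and Trevisan [14].

### C. Our Contributions

Call a file *coded* if it has at least one redundant chunk. The following results hold in the model of Section II.

(i) *An upper bound for exact latency.* Every design can be pruned to $O(mk\ln^2(2k)/\epsilon^2)$ coded files with a relative change in mean latency of at most $\epsilon$ (Theorem 1). The same accuracy holds for the whole latency distribution in Wasserstein distance.

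(ii) *A comparison theorem for fork-join systems.* The main step shows that at fixed node rates, latency is Lipschitz in a natural measure of the overlap between queues. The constant is $O(\ln 2k)$, independently of the loads and the service time distributions (Theorem 2).

(iii) *A matching lower bound.* For small $\epsilon$ and $m\ge\epsilon^{-4}$, the guarantee of Theorem 1 requires $\Omega(m/\epsilon^2)$ coded files, even if chunks may be moved (Theorem 3).

(iv) *A separation between the exact latency and the bound of [1].* For some placements with known, constant service times, every latency-optimal scheduler uses $\Omega(m^2)$ redundant chunks (Theorem 4), whereas $m-1$ always suffice for the bound.

## II. System Model

We use the model of [1]. There are $m$ nodes, $\mathcal M=\{1,\dots,m\}$, and $r$ files. File $i$ consists of $k_i\le k$ chunks. Its requests form an independent Poisson process of rate $\lambda_i>0$, and $\hat\lambda=\sum_i\lambda_i$. Node $j$ charges $V_j\ge0$ per stored chunk.

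**Definition 1 (Design).** A design gives each file a set $\mathcal S_i\subseteq\mathcal M$ of $n_i\ge k_i$ nodes, each holding one MDS-coded chunk, and a distribution $P_i$ on the $k_i$-subsets of $\mathcal S_i$. Each request independently draws a *read set* from $P_i$, and completes when all nodes of that set have served it. File $i$ is *coded* if $n_i>k_i$. The number of *redundant chunks* is $R=\sum_i(n_i-k_i)$.

**Definition 2 (Pruning).** A pruning of a design is a design for the same files with $\mathcal S_i'\subseteq\mathcal S_i$ for all $i$.

A punctured MDS code is MDS, so pruning moves and re-encodes nothing. Write
$$\nu(A)=\sum_i\lambda_iP_i(A),\qquad \pi_{i,j}=\sum_{A\ni j}P_i(A),\qquad \Lambda_j=\sum_{A\ni j}\nu(A).$$

Each node serves its queue in order of arrival. Service times are independent across nodes and requests, and at node $j$ they are distributed as $X_j$. We call these distributions *admissible* if, for all $j$, we have $\mathbb EX_j>0$, $\mathbb EX_j^2<\infty$ and $\rho_j=\Lambda_j\mathbb EX_j<1$. Put $\eta_j=1-\rho_j$.

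Seen from a tagged request in steady state, the earlier requests form a Poisson process $\omega$ of points $(s,A,X)$. Here $s>0$ is the age, the read set $A$ occurs at rate $\nu(A)$, and $X=(X_j)_{j\in\mathcal M}$ is an independent vector of service times. Let $I_j(s)$ be the work brought to node $j$ by points of age at most $s$. Define
$$Y_j(s)=I_j(s)-s,\qquad W_j=\sup_{s\ge0}Y_j(s),\qquad Q_j=W_j+X_j^0,$$
where $X^0$ holds the tagged request's own service times.

A request with read set $C$ has latency $\max_{j\in C}Q_j$, whose mean we denote by $T_\nu(C)$. Drawing $C$ from $\nu/\hat\lambda$ gives the latency $T$ of a typical request, with mean $\bar T$. Primes mark the quantities of a second design.

We use two classical facts [15]. Let $I$ be compound Poisson with rate $\Lambda$ and jumps distributed as $X\ge0$. Let $v>\Lambda\mathbb EX$ and $U=\sup_s(I(s)-vs)$. Then
$$\mathbb EU=\frac{\Lambda\,\mathbb EX^2}{2(v-\Lambda\mathbb EX)},\tag{1}$$
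and, for $\vartheta>0$,
$$\mathbb P(U>x)\le e^{-\vartheta x}\quad\text{if }\ \Lambda\,\mathbb E(e^{\vartheta X}-1)\le v\vartheta.\tag{2}$$

## III. Upper Bound: Pruning a Design

**Theorem 1.** There is an absolute constant $c$ with the following property. For every $\epsilon\in(0,1)$, every design has a pruning such that:

1. all node rates $\Lambda_j$ and the sum $\sum_{i,j}\pi_{i,j}V_j$ are unchanged;
2. at most $c\,mk\ln^2(2k)/\epsilon^2$ files are coded, and $R'\le c\,mk^2\ln^2(2k)/\epsilon^2$;
3. for all admissible service time distributions and all 1-Lipschitz functions $h$,
$$|\mathbb Eh(T')-\mathbb Eh(T)|\le\epsilon\bar T.$$

In particular, $(1-\epsilon)\bar T\le\bar T'\le(1+\epsilon)\bar T$.

### A. Latency at fixed node rates

An ordinary sparsifier of $\nu$ does not suffice, because a small relative error in a node rate can make a queue unstable. We keep the node rates exact and approximate only what remains. For nonempty $B\subseteq\mathcal M$, define the *coverage* and the *excess*
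$$c_\nu(B)=\sum_{A:\,A\cap B\ne\emptyset}\nu(A),\qquad g_\nu(B)=c_\nu(B)-\max_{j\in B}\Lambda_j,$$
and set both to zero for $B=\emptyset$. The excess is the rate of requests that visit $B$ but miss its most requested node.

We first need to know that halving the spare capacity of every node does not increase the largest workload by much.

**Lemma 1.** Let $\widetilde W_j=\sup_s(Y_j(s)+\eta_js/2)$. For admissible service times and $1\le|C|\le k$,
$$\mathbb E\max_{j\in C}\widetilde W_j\le(55+12\ln k)\,T_\nu(C).$$

The proof is in Appendix A. Set $\kappa=110+24\ln k$.

**Theorem 2.** Let two designs for the same files have the same node rates, and let $\gamma\le1/(4\kappa)$. Suppose that
$$|g_{\nu'}(B)-g_\nu(B)|\le\gamma\,g_\nu(B)\quad\text{for all }B\subseteq\mathcal M.\tag{3}$$
Then $|\mathbb Eh(T')-\mathbb Eh(T)|\le6\kappa\gamma\bar T$ for all admissible service times and all 1-Lipschitz $h$.

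The proof is in Appendix B, and the idea is as follows. The derivative of latency with respect to $\nu$ integrates the effect of one extra request over all past times. In heavy traffic this is much larger than the latency itself. However, most of it comes from requests to the node that already attains the maximum. That part is linear in the node rates, so it cancels. The rest is an integral of excesses, which Lemma 1 controls.

### B. Deleting chunks

**Lemma 2.** There is an absolute constant $c_1$ such that, for every $\gamma\in(0,1)$, every design has a pruning that satisfies (3) and item 1 of Theorem 1, and in which the number of pairs $(i,A)$ with $i$ coded and $P_i'(A)>0$ is at most $c_1mk/\gamma^2$.

The proof is in Appendix C. The pruning it constructs stores only chunks that are read with positive probability.

*Proof of Theorem 1.* Apply Lemma 2 with $\gamma=\epsilon/(6\kappa)$. Each pair $(i,A)$ accounts for at most $k$ chunks, which gives item 2. Theorem 2 gives item 3. $\square$

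*Remark 1.* A system may need redundancy for durability. Theorem 1 then says that all but $O_k(m/\epsilon^2)$ files can always be read from one fixed set of nodes, for instance nodes holding their systematic chunks. The guarantee averages over requests, so the latency of an individual file may change.

## IV. Application: Joint Latency and Cost Optimization

### A. Objectives that depend only on node rates

After minimization over its auxiliary variable $z$, Problem JLCM of [1] has an objective of the form
$$\Phi(\Lambda_1,\dots,\Lambda_m)+\theta\sum_i\sum_{j\in\mathcal S_i}V_j.\tag{4}$$

**Lemma 3.** Every design has a pruning with the same node rates and $R'\le m-1$. If $\theta V_j>0$ for all $j$, every minimizer of (4) has $R\le m-1$.

The proof is in Appendix D. The bound is attained by a single one-chunk file whose traffic needs all $m$ nodes for stability.

The text of [1, Sec. V] reports codes $(11,6)$, $(10,7)$, $(10,6)$ and $(9,4)$ for four groups of 250 files on 12 nodes. These have 4250 redundant chunks. Applying Lemma 3 to each group separately leaves at most 44, and preserves the rate that each group sends to each node. This is consistent with [1], which claims only local optimality, but it shows that the solution is far from a global optimum in its use of redundancy.

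### B. The exact latency

Lemma 3 leaves open whether redundancy has benefits that (4) fails to see. Theorem 1 limits all such benefits.

**Corollary 1.** Fix the files and service time distributions that are admissible for some design. Let $\bar T^*$ be the infimum of $\bar T$ over all stable designs, with arbitrary code lengths.

1. For every $\epsilon\in(0,1)$, some design has $\bar T\le(1+\epsilon)\bar T^*$ and $R=O(mk^2\ln^2(2k)/\epsilon^2)$.
2. If all prices equal $V>0$ and $r>m$, a single design is within a factor $1+O_k((m/r)^{1/3})$ of both $\bar T^*$ and the least possible cost $V\sum_ik_i$.

*Proof.* Take a design with latency at most $(1+\epsilon/3)\bar T^*$, and prune it with accuracy $\epsilon/3$. For the second claim, choose $\epsilon=(m/r)^{1/3}$ and use $\sum_ik_i\ge r$. $\square$

With unequal prices, a tradeoff between cheap and fast nodes remains. Since $\sum_{j\in\mathcal S_i'}(1-\pi'_{i,j})=n_i'-k_i$, the pruning of Theorem 1 costs at most $\sum_{i,j}\pi_{i,j}V_j+R'\max_jV_j$. The part of the cost due to redundancy is again independent of $r$.

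## V. Lower Bounds

### A. Unknown service times

**Theorem 3.** Let $0<\epsilon\le1/800$ and $m\ge\epsilon^{-4}$. There is a design with $(3,2)$ codes that has the following property. Suppose another design for the same files, with any placement, satisfies $\bar T'\le(1+\epsilon)\bar T$ for all constant service times that are admissible for both. Then it has at least $m/(80000\,\epsilon^2)$ coded files.

The proof is in Appendix E. If too many files are uncoded, some set of slow nodes is visited noticeably more often than before. For fixed $k\ge2$ and this range of parameters, Theorems 1 and 3 show that the worst-case number of coded files is $\Theta(m/\epsilon^2)$. The same holds for the number of redundant chunks.

### B. Known service times

One might expect the bound $m-1$ of Lemma 3 to hold for the exact latency once the service times are known. It fails already for constant service times.

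**Theorem 4.** There are absolute constants $c_2,d_0>0$ such that, for all integers $d\ge d_0$ and $m\ge5d$, there are a design with $k=4$ and admissible constant service times for which every pruning with
$$\bar T'\le\Big(1+\frac{c_2}{d^2\ln^4d}\Big)\bar T$$
has at least $md/20$ coded files.

The proof is in Appendix F. It uses the fact that the latency of a read from two nodes of different speeds can be strictly convex in their shared traffic, so that spreading this traffic evenly is best.

For small $\epsilon$ and $m\ge\epsilon^{-1/2}$, Theorem 4 gives a lower bound of $\Omega(m\epsilon^{-1/2}/\ln^2(1/\epsilon))$ coded files. Taking $d=\lfloor m/5\rfloor$ shows that every latency-optimal scheduler for this placement uses $\Omega(m^2)$ redundant chunks.

## VI. Conclusions

For fixed $k$ and $\epsilon$, probabilistic scheduling obtains the latency benefit of coding, up to a factor $1+\epsilon$, from a number of redundant chunks proportional to the number of nodes. This holds for any number of files and at any stable load. Redundancy that grows with the number of files needs another justification, such as durability, queue-aware scheduling or redundant requests.

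Three questions remain open. The dependence on $k$ is not determined. For known service times, the exponent of $1/\epsilon$ in the pruning problem lies between $1/2$ and $2$. Finally, our pruning solves linear programs of exponential size, and we do not claim a polynomial-time algorithm.

## Appendix

### A. Proof of Lemma 1

Write $t=T_\nu(C)$. All node indices in this proof range over $C$. Both $\mathbb E\max_jW_j$ and $\mathbb E\max_jX_j$ are at most $t$. By (1), $\Lambda_j\mathbb EX_j^2\le2\eta_jt$. Split each service time as
$$X_j^{\rm lo}=\min(X_j,12t),\qquad X_j^{\rm hi}=(X_j-12t)^+.$$

We first show that
$$\sum_{j\in C}\frac{\Lambda_j}{\eta_j}\,\mathbb E(X_j^{\rm hi})^2\le\frac{64}{3}\,t.\tag{5}$$
Let $\tau=\inf\{s:\max_jY_j(s)>4t\}$. Markov's inequality gives $\mathbb P(\tau<\infty)\le1/4$. Put $\zeta_j(s,X)=(Y_j(s-)+X_j-8t)^+$.

Sum $\max_{j\in A\cap C}\zeta_j(s,X)$ over the points $(s,A,X)$ of $\omega$ with $s\le\tau$, taking an empty maximum to be zero. Only the point at $\tau$ can contribute, and it contributes at most $\max_jW_j$. The compensation formula for Poisson processes therefore gives
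$$t\ge\int_0^\infty\mathbb E\Big[\mathbf 1_{\{\tau\ge s\}}\sum_A\nu(A)\max_{j\in A\cap C}\zeta_j(s,X)\Big]ds,$$
where $X$ is now independent of $\omega$.

On $\{\tau\ge s\}$, a positive $\zeta_j$ requires $X_j>4t$. Hence
$$\max_{j\in A\cap C}\zeta_j\ \ge\sum_{j\in A\cap C}\zeta_j\,\mathbf 1_{\{X_l\le4t\ \text{for all }l\in C\setminus\{j\}\}},$$
because at most one term on the right is nonzero. Each indicator is independent of $(\omega,X_j)$ and has mean at least $3/4$. It follows that
$$t\ge\frac34\sum_j\Lambda_j\int_0^\infty\mathbb E\big[\mathbf 1_{\{\tau\ge s\}}\zeta_j(s,X)\big]ds.$$

The negative part of $Y_j(s)$ has mean $\eta_js+\mathbb EY_j(s)^+\le\eta_js+t$. So with probability at least $1/2$, both $\tau\ge s$ and $Y_j(s-)\ge-4(\eta_js+t)$ hold. On this event $\zeta_j\ge(X_j^{\rm hi}-4\eta_js)^+$. Therefore
$$t\ge\frac38\sum_j\Lambda_j\int_0^\infty\mathbb E(X_j^{\rm hi}-4\eta_js)^+ds=\frac3{64}\sum_j\frac{\Lambda_j}{\eta_j}\mathbb E(X_j^{\rm hi})^2,$$
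which is (5).

Now let $U_j^{\rm lo}$ be the supremum $U$ of Section II for the jumps $X_j^{\rm lo}$ and the speed $v=\Lambda_j\mathbb EX_j^{\rm lo}+\eta_j/4$. Define $U_j^{\rm hi}$ in the same way. The two speeds add up to $1-\eta_j/2$, so $\widetilde W_j\le U_j^{\rm lo}+U_j^{\rm hi}$. By (1) and (5), $\sum_j\mathbb EU_j^{\rm hi}\le43t$.

For the low parts, take $\vartheta=1/(12t)$. Since $e^x-1-x\le x^2$ on $[0,1]$,
$$\Lambda_j\mathbb E\big(e^{\vartheta X_j^{\rm lo}}-1-\vartheta X_j^{\rm lo}\big)\le2\vartheta^2\eta_jt\le\vartheta\eta_j/4.$$
Thus (2) applies, and a union bound gives $\mathbb E\max_jU_j^{\rm lo}\le12t(1+\ln k)$. Adding the two estimates proves the lemma. $\square$

### B. Proof of Theorem 2

Fix $C$ with $1\le|C|\le k$ and a finite horizon $H$. Let
$$M=\max_{j\in C}\ \max_{0\le s\le H}\big(X_j^0+Y_j(s)\big),$$
and let $(j^*,s^*)$ be a measurable choice of maximizer. Comparison with $s=0$ shows that $Y_{j^*}(s^*)\ge0$.

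For an age $s\le H$ and a vector $X$ independent of $(\omega,X^0)$, set
$$y_j=\Big(X_j^0+\max_{s'\le H}\big(Y_j(s')+X_j\mathbf 1_{\{s\le s'\}}\big)-M\Big)^+,\qquad B_t=\{j\in C:y_j>t\}.$$
Adding the point $(s,A,X)$ to $\omega$ raises $M$ by
$$\max_{j\in A\cap C}y_j=\int_0^\infty\mathbf 1_{\{A\cap B_t\ne\emptyset\}}\,dt.\tag{6}$$

*Step 1: the integrated excess.* We claim that
$$G_\nu:=\int_0^H\mathbb E\int_0^\infty g_\nu(B_t)\,dt\,ds\le\kappa\,T_\nu(C).\tag{7}$$

Removing a point $(s,A,X)$ from $\omega$ lowers $M$ by at most $X_{j^*}\mathbf 1_{\{j^*\in A,\ s\le s^*\}}$, because the old maximizer remains available. Summed over all points, these decreases total at most $I_{j^*}(s^*)$.

The Mecke equation [16] states that the expected sum of the decreases equals the integral, against the intensity of $\omega$, of the expected increase caused by adding a point. By (6),
$$\int_0^H\mathbb E\int_0^\infty c_\nu(B_t)\,dt\,ds\le\mathbb E\,I_{j^*}(s^*).$$

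On the other hand, $y_{j^*}=X_{j^*}$ whenever $s\le s^*$, and $X$ is independent of $(j^*,s^*)$. Hence
$$\int_0^H\mathbb E\int_0^\infty\max_{j\in B_t}\Lambda_j\,dt\,ds\ \ge\int_0^H\mathbb E[\Lambda_{j^*}y_{j^*}]\,ds\ \ge\ \mathbb E[\rho_{j^*}s^*].$$

All these quantities are finite. Subtracting, and using $Y_{j^*}(s^*)\ge0$, we obtain
$$G_\nu\le\mathbb E\big[Y_{j^*}(s^*)+\eta_{j^*}s^*\big]\le2\,\mathbb E\max_{j\in C}\widetilde W_j.$$
Lemma 1 now gives (7).

*Step 2: interpolation.* Let $\nu_u=(1-u)\nu+u\nu'$ for $u\in[0,1]$, and write $\mathbb E_u$ for expectation under $\nu_u$. The node rates do not depend on $u$, so (3) gives
$$|c_{\nu'}-c_\nu|=|g_{\nu'}-g_\nu|\le\gamma g_\nu\le2\gamma g_{\nu_u}.$$

On $(0,H]$ the process $\omega$ has finite intensity, and $M$ is at most the sum of all service times involved. We may therefore differentiate the Poisson series for $\mathbb E_uh(M)$ term by term. The derivative is the expected effect of adding one point, integrated against the derivative of the intensity. By (6),
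$$\frac d{du}\mathbb E_uh(M)=\int_0^H\mathbb E_u\int_0^\infty h'(M+t)\,\big(c_{\nu'}(B_t)-c_\nu(B_t)\big)\,dt\,ds.$$
Its absolute value is at most $2\gamma G_{\nu_u}\le2\gamma\kappa T_{\nu_u}(C)$.

Let $t^*=\sup_uT_{\nu_u}(C)$. This is finite, because $\sum_{j\in C}\mathbb E_uQ_j$ is finite and independent of $u$. Write $M_C=\max_{j\in C}Q_j$. Integrating in $u$ and letting $H\to\infty$ by dominated convergence gives
$$|\mathbb E_uh(M_C)-\mathbb E_0h(M_C)|\le2\gamma\kappa t^*.$$
For $h(x)=x$ this yields $t^*\le T_\nu(C)+t^*/2$. So $t^*\le2T_\nu(C)$, and
$$|\mathbb E_1h(M_C)-\mathbb E_0h(M_C)|\le4\gamma\kappa\,T_\nu(C).\tag{8}$$

*Step 3: averaging over read sets.* Assume without loss of generality that $h(0)=0$. Let $D_t=\{j\in\mathcal M:Q_j>t\}$, so that
$$h(M_C)=\int_0^\infty h'(t)\mathbf 1_{\{C\cap D_t\ne\emptyset\}}\,dt.$$
Since $|c_{\nu'}-c_\nu|\le\gamma c_\nu$,
$$\Big|\sum_C(\nu'(C)-\nu(C))\,\mathbb E_0h(M_C)\Big|\le\gamma\,\mathbb E_0\int_0^\infty c_\nu(D_t)\,dt=\gamma\hat\lambda\bar T.\tag{9}$$
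For $h(x)=x$, this shows that $\sum_C\nu'(C)T_\nu(C)\le(1+\gamma)\hat\lambda\bar T$. Sum (8) with weights $\nu'(C)$ and add (9). The result is
$$|\mathbb Eh(T')-\mathbb Eh(T)|\le\big(4\gamma\kappa(1+\gamma)+\gamma\big)\bar T\le6\kappa\gamma\bar T.\qquad\square$$

### C. Proof of Lemma 2

For $\mathcal U\subseteq\mathbb R^n$, let $\mathcal R(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}\langle\sigma,u\rangle$, where $\sigma$ is uniform on $\{-1,1\}^n$. This quantity is subadditive under sums of sets, and is unchanged by negation, translation and taking convex hulls. We use two standard results.

- Applying an $L$-Lipschitz function to every coordinate multiplies $\mathcal R$ by at most $L$ [17].
- If $\mathcal U\subseteq\{0,1\}^n$ has VC dimension at most $D\ge1$, then $\mathcal R(\mathcal U)\le C_0\sqrt{nD}$ for an absolute constant $C_0$ [18, Sec. 8.3].

For each nonempty $B$, fix $j_B\in B$ with the largest $\Lambda_j$, and put $\phi_B(A)=\mathbf 1_{\{A\cap B\ne\emptyset,\ j_B\notin A\}}$. As long as the node rates stay fixed, $g_\nu(B)=\sum_A\nu(A)\phi_B(A)$. Let $\mathcal F$ be the set of nonnegative linear combinations of the $\phi_B$.

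*Step 1: a complexity bound.* For any sets $A_1,\dots,A_n$ of size at most $k$, weights $w_p>0$ and $K>0$, we claim that
$$\mathcal R\big(\{(\min\{w_pf(A_p),K\})_{p\le n}:f\in\mathcal F\}\big)\le eKC_0\sqrt{nmk}.\tag{10}$$

For a vector $(\tau_B)$ with entries in $[0,\infty]$, define the pattern
$$\{p:\ \phi_B(A_p)=1\text{ and }\tau_B\le w_p\text{ for some }B\}.$$
Given $f=\sum_By_B\phi_B$, draw the $\tau_B$ independently and exponentially with rates $y_B/K$. Then $p$ lies in the pattern with probability $1-e^{-w_pf(A_p)/K}$. The vector of these probabilities is thus in the convex hull of the patterns. The function $x\mapsto K\min\{-\ln(1-x),1\}$ is $eK$-Lipschitz and maps this vector to the one in (10). It remains to show that the patterns have VC dimension at most $mk$.

Suppose the indices $1,\dots,D$ are shattered, numbered so that $w_1\le\dots\le w_D$. For each $a$, some pattern contains $a$ and none of the other shattered indices. This gives a set $B_a$ with $\phi_{B_a}(A_a)=1$ and $\phi_{B_a}(A_b)=0$ for all $b>a$. Choose $l_a\in A_a\cap B_a$, and let $j_a=j_{B_a}\notin A_a$.

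If $a<b$ and $l_a=l_b$, then $A_b$ meets $B_a$. Hence $j_a\in A_b$, and in particular $j_a\ne j_b$. So if a node occurs $q$ times among the $l_a$, the last of the corresponding sets contains that node and $q-1$ others. This forces $q\le k$, and therefore $D\le mk$.

*Step 2: one round.* Let $x_{i,A}=\lambda_iP_i(A)$. Call a positive variable *active* if its file has another positive variable, and let $N>0$ be the number of active variables. Pairing them within files gives $n\ge N/3$ disjoint pairs. Let pair $p$ have read sets $A_p$ and $A_p'$, where the variable of $A_p$ is the smaller one and has value $w_p$.

For $z\in[-1,1]^n$, move rate $z_pw_p$ from $A_p'$ to $A_p$ within each pair. This preserves nonnegativity and every $\lambda_i$. Put $\gamma_0=900C_0\sqrt{mk/n}$, and assume $\gamma_0\le1$. We constrain $z$ by the $m+1$ homogeneous linear equations that preserve the $\Lambda_j$ and $\sum_{i,j}\pi_{i,j}V_j$, and by
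$$\Big|\sum_pz_pw_p\big(\phi_B(A_p)-\phi_B(A_p')\big)\Big|\le\gamma_0\,g_\nu(B)\quad\text{for all }B.$$

Maximize $\langle\sigma,z\rangle$ over this symmetric polytope. The value is at most $n$. By linear programming duality, it equals
$$\sum_p|\sigma_p-t_p|+\gamma_0\sum_A\nu(A)(f^++f^-)(A),$$
where
$$t_p=v_p+w_pf^+(A_p)-w_pf^-(A_p)-w_pf^+(A_p')+w_pf^-(A_p').$$
Here $f^+,f^-\in\mathcal F$, and $v$ lies in a fixed subspace $\mathcal V$ of dimension at most $m+1$. By complementary slackness, $t_p=\sigma_p$ whenever $|z_p|<1$.

Let $K=10/\gamma_0$. The pairs are disjoint, and $w_p$ is at most both variables of pair $p$. So the four nonnegative terms $w_pf^\pm(\cdot)$, summed over all $p$, total at most $\sum_A\nu(A)(f^++f^-)(A)\le n/\gamma_0$. Hence for all but $n/10$ indices $p$, these four terms sum to at most $K$.

Form $\bar t_p$ from $t_p$ by capping each of the four terms at $K$, clipping $v_p$ to $[-K-1,K+1]$, and clipping the result to $[-1,1]$. If $|z_p|<1$ and the four terms sum to at most $K$, none of these operations has any effect, and $\bar t_p=\sigma_p$. Writing $Z$ for the number of indices with $|z_p|=1$, we get
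$$\langle\sigma,\bar t\rangle\ge n-2(Z+n/10).$$

The clipped value of $v_p$ equals $(K+1)\,\mathbb E_\vartheta\operatorname{sign}(v_p-\vartheta)$, with $\vartheta$ uniform on $[-K-1,K+1]$. The sets $\{p:v_p>\vartheta\}$, for $v\in\mathcal V$ and real $\vartheta$, have VC dimension at most $m+2$. Together with (10) and contraction, this gives
$$\mathbb E\langle\sigma,\bar t\rangle\le4eKC_0\sqrt{nmk}+2(K+1)C_0\sqrt{n(m+2)}\le18KC_0\sqrt{nmk}=n/5.$$

Thus $\mathbb EZ\ge0.3n$. Replacing $z$ by $-z$ if necessary, some feasible $z$ has at least $0.15n\ge N/20$ coordinates equal to $-1$. Each of them sets an active variable to zero.

*Step 3: iteration.* Repeat Step 2 while $N>c_1mk/\gamma^2$. In each round, $N$ falls by a factor of at least $0.95$, and every excess is multiplied by a number in $[1-\gamma_0,1+\gamma_0]$, where $\gamma_0\le900C_0\sqrt{3mk/N}$. These bounds grow geometrically, so for large enough $c_1$ they sum to at most $\gamma/2$. This gives (3). Finally, let $\mathcal S_i'$ be the union of the read sets that file $i$ still uses. $\square$

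### D. Proof of Lemma 3

By [1, Theorem 1], any $\pi_{i,j}\in[0,1]$ with $\sum_j\pi_{i,j}=k_i$ are the marginals of some distribution $P_i$. Join file $i$ to node $j$ when $0<\pi_{i,j}<1$.

If this bipartite graph has a cycle, alternately add and subtract a common amount to the flows $\lambda_i\pi_{i,j}$ along the cycle, until some $\pi_{i,j}$ reaches 0 or 1. The file sums and node rates are unchanged. Repeat until the graph is a forest, and then delete the chunks with $\pi_{i,j}=0$.

A file of degree $d_i>0$ has at most $d_i-1$ redundant chunks, since its fractional entries sum to a positive integer. A file of degree zero has none. In a forest, $\sum_{i:d_i>0}(d_i-1)\le m-1$.

If all $\theta V_j$ are positive, any deletion strictly lowers (4). A minimizer therefore has the same placement as its pruning. $\square$

### E. Proof of Theorem 3

Let $D$ be the largest power of two not exceeding $(50\epsilon)^{-2}$. Then $D\ge256$ and $D>1/(5000\epsilon^2)$.

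A *block* is the incidence graph of the $D^2$ points and the $D^2$ non-vertical lines of the affine plane over $\mathbb F_D$, with one storage node for each vertex. This graph is $D$-regular, and two points share at most one line. Use $\lfloor m/(2D^2)\rfloor$ disjoint blocks, which occupy at least $m/2$ nodes.

For each line $l$, split its points into couples $\{j,j'\}$. For each couple, store a file of rate 1 on $\{l,j,j'\}$, and read it from $\{l,j\}$ or $\{l,j'\}$ with equal probability. Then $\nu=1/2$ on every edge of the graph, $\nu=0$ elsewhere, and $r\ge mD/8$.

Suppose another design has at least $r/2$ uncoded files, and let $\delta=\nu'-\nu$. A pair of nodes holding $a\ge1$ uncoded files has $\delta\ge a-1/2\ge a/2$. So the positive part of $\delta$ has mass at least $r/4$. The negative part has the same mass and lies on edges. Hence $\sum_{\rm edges}|\delta|\ge r/4$.

Give each line and each unused node $l$ an independent standard Gaussian $\chi_l$, and set $\sigma_l=\operatorname{sign}\chi_l$. For each point $j$, set
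$$\sigma_j=\operatorname{sign}\sum_{l\ni j}\Gamma_{jl}\chi_l,$$
where $\Gamma_{jl}=1$ if $\delta(\{j,l\})<0$ and $\Gamma_{jl}=-1$ otherwise. The signs of two jointly Gaussian centered variables with correlation $\varrho$ have expected product $\frac2\pi\arcsin\varrho$. Therefore:

- on an edge, $-\delta\,\mathbb E\sigma_j\sigma_l\ge2|\delta|/(\pi\sqrt D)$;
- on a pair of points, $|\mathbb E\sigma_j\sigma_{j'}|\le1/D$, and these pairs carry total $|\delta|$ at most $r$;
- on every other pair, the expected product is zero.

Let $B=\{j:\sigma_j=1\}$. A pair $\{j,l\}$ meets $B$ with probability $(3-\mathbb E\sigma_j\sigma_l)/4$. Since $\delta$ sums to zero,
$$\mathbb E\big[c_{\nu'}(B)-c_\nu(B)\big]\ge\frac14\Big(\frac r{2\pi\sqrt D}-\frac rD\Big)>\frac r{50\sqrt D}\ge\epsilon r.$$
As $c_\nu\le r$, some $B$ has $c_{\nu'}(B)>(1+\epsilon)c_\nu(B)$.

Use the constant service time $x$ on $B$ and $x^2$ elsewhere, and let $x\to0$. By (1), the mean waiting times are $O(x^2)$. So $\bar T/x\to c_\nu(B)/r$ and $\bar T'/x\to c_{\nu'}(B)/r$, which violates the assumed guarantee for small $x$. Hence more than $r/2\ge mD/16$ files must be coded. $\square$

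### F. Proof of Theorem 4

*Step 1: two queues.* Consider a node $j$ with service time 2 and a node $l$ with service time 1. Let $y$ be the rate of requests that visit both, and let $u=\Lambda_l-y$. The total rate of requests to either node is $\lambda=\Lambda_j+u$. The mean latency of a read from $\{j,l\}$ is
$$t(\Lambda_j,\Lambda_l,y)=2+\mathbb EW_j+\mathbb E(W_l-1-W_j)^+.$$
We claim that $t$ is smooth on the closed region $\lambda\le1/10$, and that
$$t=2+2\Lambda_j+4\Lambda_j^2+u^2/6+O(\lambda^3).\tag{11}$$

To prove smoothness, generate the requests from a Poisson process of rate $1/10$ with ages $s_1<s_2<\cdots$. Label each point independently as visiting only $j$, only $l$, both, or neither. Let $K$ be the largest $n$ with $s_n\le2n$, or zero if there is none. Then $\mathbb P(K=n)\le(e/5)^n$.

Only the first $K$ points affect the workloads, and the latency is at most $2+2K$. Given the ages, the mean latency is a polynomial in the label probabilities, whose partial derivatives of order $q$ are at most $(2K)^q(2+2K)$ in absolute value. These bounds are integrable, so $t$ is smooth.

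For (11), formula (1) gives $\mathbb EW_j=2\Lambda_j/(1-2\Lambda_j)$. Now let $s_n$ and $K$ refer only to the actual requests, which have rate $\lambda$. Then $\mathbb P(K=n)\le(2n\lambda)^n/n!$, so the event $K\ge3$ contributes $O(\lambda^3)$. When $K\le2$, only the two most recent requests matter.

Computed from these two requests, $(W_l-1-W_j)^+$ equals $(1-s_2)^+$ if both visit only $l$, and is zero otherwise. Indeed, $W_l>1$ requires both to visit $l$, and if either also visits $j$ then $W_j\ge2-s_2$. The mean of this quantity is
$$\int_0^1u^2se^{-\lambda s}(1-s)\,ds=u^2/6+O(\lambda^3),$$
which proves (11).

Let $\alpha\le1/50$ be a small absolute constant. On the convex region $\lambda\le5\alpha$, the Hessian of $t$ in the coordinates $(\Lambda_j,\Lambda_l,u)$ is $\operatorname{diag}(8,0,1/3)+O(\alpha)$. Also $(\Delta u)^2\ge(\Delta y)^2/2-(\Delta\Lambda_l)^2$. So any move within this region satisfies
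$$\Delta t\ge p_1\Delta\Lambda_j+p_2\Delta\Lambda_l+p_3\Delta y+\tfrac1{16}(\Delta y)^2-(\Delta\Lambda_l)^2,\tag{12}$$
where $(p_1,p_2,p_3)=(2,0,0)+O(\alpha)$ is the gradient at the starting point.

*Step 2: the design.* Put $b=3\ln d$ and $\xi=\alpha/(db^2)$. A block has $5d$ nodes:

- $d$ fast nodes $l$, with service time 1;
- $2d$ medium nodes $j$, with service time 2, grouped into $d$ couples;
- for each $l$, two slow nodes $z_l,z_l'$, with service time $b$.

For each of the $2d^2$ pairs $\{j,l\}$, store on that pair an uncoded two-chunk *probe* file of rate $\alpha/d$. For each $l$ and each couple $\{j,j'\}$, store a *wide* file of rate $\xi$ on $\{z_l,z_l',l,j,j'\}$ with a $(5,4)$ code. Its requests omit $j$ or $j'$ with equal probability. Use $\lfloor m/(5d)\rfloor$ disjoint blocks.

Under every pruning, $\Lambda_j\le2\alpha$, $\Lambda_l\le3\alpha$, and the slow nodes have load at most $1/4$.

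*Step 3: comparison.* Fix a pruning and a block. Let $L$ be the rate-weighted sum of the mean latencies of the files in the block, and let $U$ be the number of wide files that become uncoded. Let $\beta_l\le d\xi\le\alpha$ be the rate of wide requests associated with $l$ that omit $l$, $z_l$ or $z_l'$, and put $\beta=\sum_l\beta_l$. Such requests visit two medium nodes instead of one. Therefore
$$\sum_j\Delta\Lambda_j=\beta,\qquad|\Delta\Lambda_l|\le\beta_l,\qquad\Big|\sum_j\Delta y_{jl}\Big|\le\beta_l.$$
An uncoded wide file has $|\Delta y_{jl}|=|\Delta y_{j'l}|=\xi/2$, so $\sum_{j,l}(\Delta y_{jl})^2\ge U\xi^2/2$.

By symmetry, all probes have the same gradient in (12). Summing (12) with weights $\alpha/d$ shows that the probes increase $L$ by at least
$$\alpha(2-O(\alpha))\beta+\frac{\alpha\xi^2}{32d}U\ \ge\ \alpha\beta+\frac{\alpha\xi^2}{32d}U.\tag{13}$$

For the wide files, let $w(\Lambda)=b+\Lambda b^2/(2(1-\Lambda b))$ be the mean latency of a slow node with request rate $\Lambda$. Its derivative is at most $b^2$ on $[0,d\xi]$. After pruning, every wide request still visits a slow node, whose rate is at least $d\xi-\beta_l$. Its mean latency is thus at least $w(d\xi)-b^2\beta_l$.

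Before pruning, $z_l$ and $z_l'$ have identical workloads. So the latency of a wide request is at most $Q_{z_l}+(Q_j-b)^++(Q_l-b)^+$. By (2) with $\vartheta=1$, its mean is at most $w(d\xi)+2e^{2-b}\le w(d\xi)+15d^{-3}$. Hence the wide files decrease $L$ by at most
$$d\xi b^2\beta+15\xi/d=\alpha\beta+15\xi/d.$$
Combining this with (13) gives
$$L'-L\ge\frac{\alpha\xi^2}{32d}U-\frac{15\xi}d.$$

Suppose $U\ge d^2/2$ on average over the blocks. For large $d$, the average of the right side is then at least $\alpha d\xi^2/128$. The original design has $L\le8\alpha d$, because the probes have latency at most 3 and the wide files at most $2b$. It follows that
$$\frac{\bar T'}{\bar T}\ge1+\frac{\xi^2}{1024}=1+\frac{\alpha^2}{1024\,d^2b^4}.$$
For small enough $c_2$, this contradicts the hypothesis. So more than $d^2/2$ files per block remain coded on average. There are at least $m/(10d)$ blocks, which gives at least $md/20$ coded files. $\square$
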